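# Wave Equation Round-off Analysis: How Wide Must a Loop Invariant Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-point scheme for the one-dimensional wave equation, local round-off errors of size one add up to at most $k(k+1)/2$ after $k$ steps, yet interval analysis reports an exponential bound. We ask how many grid points a loop invariant must relate in order to see the cancellation. We fix a Courant number below one and treat local errors as arbitrary bounded numbers. Our invariants are conjunctions of arbitrary predicates, each reading the last two time levels at $r$ consecutive points. On grids with at least $Cr$ points, the best bound they prove is $\exp(\Theta(k/r^2))$, up to a factor polynomial in $k$. On grids with at least $C\sqrt k$ points, a width of order $\sqrt{k/\log k}$ is necessary for any polynomial bound, and sufficient for the bound $(1+o(1))k^2/2$. The lower bound extends to arbitrary sets of $r$ points, with $r\log 2r$ in place of $r$, and to zonotopes with sparse generators. On the unbounded grid in dimension two or more, a polynomial bound requires cubic windows of side $k^{1-o(1)}$.

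**Keywords:** round-off error, loop invariant, abstract interpretation, wrapping effect, wave equation, numerical dispersion.

## 1 Introduction

A static analyzer proves a property of a loop by carrying an invariant from one iteration to the next. Numerical simulations have many variables, so it is attractive to build this invariant from constraints that each mention only a few of them. Intervals, octagons [5], and relational domains restricted to small packs of variables [6] all work this way.

Each iteration may then forget some correlations. For a scheme with nonnegative coefficients, this costs nothing. For a wave solver, it can turn a polynomial error bound into an exponential one. We would like to know when such a failure can be repaired by better constraints, and when it is forced by their size.

**Case study.** Boldo, Clément, Filliâtre, Mayero, Melquiond, and Weis [2] verified a C implementation of the three-point scheme. They obtained a quadratic round-off bound from an invariant that records every past rounding error. They also observed that the cancellations in this program make abstract interpretation unhelpful. We turn this observation into a question: *how many grid points must one constraint relate before the cancellations become provable?*

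After $k$ steps, a value depends on about $2k$ initial points, so one may expect constraints of width about $k$. For invariants on the last two time levels, a fixed Courant number below one, and a long enough grid, the answer is $\sqrt{k/\log k}$ up to constants (Theorems 1 and 2). Allowing nonconsecutive points changes it by at most a logarithmic factor. At Courant number exactly one, two points suffice. In higher dimension, on the unbounded grid, the naive guess is correct up to logarithms (Theorem 3).

**Method and tools.** A one-dimensional wave packet of width $r$ keeps its shape for about $r^2$ steps. Our invariant bounds the correlation of the error with every such packet, and its constraints slide along the grid at the group velocity [14]. The norm involved is a rescaled dual of Feichtinger's norm [15]; its good behavior under dispersive evolutions is known from [16].

For the lower bound, we build a seminorm that the scheme expands on every sparse vector. We use Zygmund's $L^4$ counting argument [17], Ingham's products of sinc functions [18], and an interpolation lemma in the spirit of the Turán–Nazarov inequality [19]. The versions we need are proved below.

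**State of the art.** The quadratic bound comes from [1, 2]; see also [3]. Its proof in [2] relies on the Askey–Gasper inequality [4]. Exponential growth caused by repeated enclosure is the classical wrapping effect [8, 9]. Recent work gives conditions under which boxes or disks avoid it in linear recurrences [10]. It can also be avoided with global information, such as dense affine forms [7] or unrolled expression graphs [12].

Two works are closest to our question. Bogomolov et al. [11] decompose linear recurrences into blocks of two variables and bound the resulting error from above, while keeping full matrix powers. Dey, Molinaro, and Wang [13] estimate the loss in describing one polytope by sparse inequalities. We iterate their closure operation along a dynamics. We know of no earlier result that determines the resulting growth rate as a function of the width for a wave scheme.

**Outline.** Section 2 defines the recurrence and its certificates. Section 3 proves the lower and upper bounds in dimension one. Section 4 treats higher dimensions.

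## 2 Numerical Scheme and Certificates

### 2.1 The Error Recurrence

Let $N\ge2$ be the number of space intervals, and let $a\in(0,1)$ be the square of the Courant number. For $u\in\mathbb R^{N-1}$, with $u_0=u_N=0$, put
$$(Au)_i=a\,u_{i-1}+2(1-a)\,u_i+a\,u_{i+1}.$$
The global round-off error satisfies $\Delta^{k+1}=A\Delta^k-\Delta^{k-1}+\delta^{k+1}$, where $\delta^{k+1}$ is the local error. For the program of [2], $|\delta_i^k|\le78\cdot2^{-52}$. We take this bound as our unit and assume nothing else about the local errors.

A *state* is a pair $x=(u,v)$ holding the last two time levels. Define
$$T(u,v)=(Au-v,\;u),\qquad E=[-1,1]^{N-1}\times\{0\}.$$
Counting steps from the zero state, we have $x^0=0$ and $x^{k+1}\in Tx^k+E$. The bound of [2] becomes $\|x^k\|_\infty\le k(k+1)/2$.

Let $Q$ be the unit ball of the maximum norm. Since $\|A\|_\infty\le2$ and $(u,v)=T(v,0)+(u-Av,0)$, we have
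$$\tfrac13Q\subset TE+E.\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $a$, and on the dimension in Section 4.

### 2.2 Local Certificates

A *certificate* is a sequence of sets of states such that
$$0\in X_0,\qquad TX_k+E\subset X_{k+1}.$$
It is a loop invariant that may depend on the loop counter. The bound it proves at step $k$ is $|X_k|=\sup_{x\in X_k}\|x\|_\infty$.

We consider two families $\mathcal F$ of subsets of $\{1,\dots,N-1\}$:

- the *windows* $\mathcal W_r$, made of at most $r$ consecutive points;
- the *packs* $\mathcal P_r$, made of at most $r$ arbitrary points.

Write $x|_I=(u_i,v_i)_{i\in I}$. The *local hull* of a set $Y$ is
$$H(Y)=\{x:\ \forall I\in\mathcal F\ \ \exists x'\in Y,\ \ x'|_I=x|_I\}.$$
A set $X$ is *$\mathcal F$-local* if $H(X)=X$. Equivalently, $X$ is defined by a conjunction of predicates, each reading only $x|_I$ for some $I\in\mathcal F$. The predicates need not be linear, convex, or computable, and their number is unlimited.

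Since $H$ is monotone and idempotent, there is a least certificate made of local sets:
$$X_0=\{0\},\qquad X_{k+1}=H(TX_k+E).\tag{2}$$
We denote its bound by $B(\mathcal F,k)$. The hull preserves the range of each coordinate, so (2) satisfies $|X_{k+1}|\le3|X_k|+1$.

Affine arithmetic represents sets by generators. An *$\mathcal F$-zonotope* is a translate of a finite sum of segments $[-g,g]$, each generator $g$ being a state supported on a member of $\mathcal F$.

In both models, a whole time step is handled exactly before information is discarded. The models exclude constraints on older time levels, ghost variables, and global disjunctions, any of which can encode the exact reachable set.

### 2.3 The Nondispersive Case

Suppose for a moment that $a=1$, and extend all vectors to odd $2N$-periodic sequences. One step $(u,v)\mapsto(u',v')$ gives
$$u'_i-v'_{i\pm1}=u_{i\mp1}-v_i+\delta_i.$$
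Hence the constraints $|u_i-v_{i\pm1}|\le k$ and $|u_i|,|v_i|\le k(k+1)/2$ form a $\mathcal W_2$-local certificate. Cancellation alone therefore does not defeat narrow invariants. The obstacle for $a<1$ is numerical dispersion.

## 3 Bounding Errors with Local Certificates

### 3.1 Lower Bound

Set
$$R=r\quad\text{if }\mathcal F=\mathcal W_r,\qquad R=r\log2r\quad\text{if }\mathcal F=\mathcal P_r,$$
and assume $N\ge32r$. We identify vectors with their odd extensions to $\mathbb Z_{2N}=\mathbb Z/2N\mathbb Z$. This identification commutes with $A$ and $T$. We write $|j|$ for the distance from $j$ to $0$ in $\mathbb Z_{2N}$. Frequencies belong to $\frac\pi N\mathbb Z$ modulo $2\pi$, and the *spectrum* of a sequence is the support of its Fourier transform.

#### 3.1.1 Filtering Sparse Vectors

Low frequencies disperse too slowly for our purpose. We remove them with a filter that keeps sparse vectors concentrated.

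Fix a real, even, rapidly decreasing sequence $\psi_0$ on $\mathbb Z$ whose Fourier series equals $1$ on $[-1,1]$ and vanishes for $5/4\le|\theta|\le\pi$. Put $s=18r$ and $L=1+\log s$. For $1\le p\le s$, let
$$\varepsilon_p=\frac1{4s}\quad\text{for windows},\qquad\varepsilon_p=\frac1{4pL}\quad\text{for packs}.$$
In both cases $\sum\varepsilon_p\le1/4$. With $\operatorname{sinc}t=(\sin t)/t$, let $P$ be convolution by
$$\psi(j)=(-1)^j\,\psi_0(j)\prod_{p=1}^s\operatorname{sinc}(\varepsilon_pj).$$
Multiplication by $\operatorname{sinc}(\varepsilon j)$ averages the Fourier series over shifts in $[-\varepsilon,\varepsilon]$. So the symbol of $P$ equals $1$ on $[\pi-\frac34,\pi+\frac34]$ and vanishes outside $J=[\pi-\frac32,\pi+\frac32]$. The kernel $\Psi$ of $P$ on $\mathbb Z_{2N}$ is the periodization of $\psi$, and
$$|\Psi(j)|\le\frac{C\,\Pi(|j|)}{(1+|j|)^2},\qquad\Pi(h)=\prod_{p=1}^s\min\Big(1,\frac1{\varepsilon_ph}\Big).\tag{3}$$

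Let $\varphi$ be the periodization of $(-1)^j\operatorname{sinc}^2(j/8)$, divided by its value at $0$, which is at least $1$. Then $\varphi(0)=1$, $\|\varphi\|_1\le C$, and the spectrum of $\varphi$ lies in $[\pi-\frac14,\pi+\frac14]$. Given a sequence $f$ on $\mathbb Z_{2N}$, put
$$b=|\varphi|*|Pf|,\qquad\text{so that}\qquad\|b\|_2\le C\|Pf\|_2.$$

**Lemma 1.** *Let $y$ be in the support of $f$, and let $n$ be an integer with $1\le n\le N/16$. Suppose that the set of distances from $y$ to the other points of the support splits into $\mathcal D_1$ and $\mathcal D_2$, with $|\mathcal D_1|\le n$ and $\sum_{h\in\mathcal D_2}1/h\le1/16$. Then $|f(y)|\le e^{9n}b(y)$.*

*Proof.* Put $h^+=\max(h,16n)$ for $h\in\mathcal D_1$, and $h^+=h$ for $h\in\mathcal D_2$. As $h^+\le N$, the frequency $\theta_h=\frac\pi N\lfloor N/h^+\rfloor$ lies between $\pi/(2h^+)$ and $\pi/h^+$. Define
$$q_h(j)=\frac{\cos\theta_hj-\cos\theta_hh}{1-\cos\theta_hh}.$$
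Then $q_h(0)=1$ and $q_h(\pm h)=0$.

If $h^+=h$, then $\cos\theta_hh\le0$, so $|q_h|\le1$. Otherwise,
$$|q_h|\le\sin^{-2}(\theta_hh/2)\le(32n/h)^2.$$
The second case concerns at most $n$ distinct positive integers $h$. Hence
$$\prod_h|q_h|\le\big((32n)^n/n!\big)^2\le(32e)^{2n}\le e^{9n}.$$

Let $q=\varphi\prod_hq_h$. Since $\sum\theta_h\le\pi/8<1/2$, the symbol of $P$ equals $1$ on the spectrum of $q$. Therefore $f(y)=(q*f)(y)=(q*Pf)(y)$, which gives the bound. ∎

**Lemma 2.** *If $f$ is the odd extension of a vector supported on a member of $\mathcal F$, then $\|Pf\|_1\le C\sqrt R\,\|Pf\|_2$.*

*Proof.* The support $I$ of $f$ has at most $2r$ points. It suffices to find a set $Z$ with $|Z|\le CR$ such that
$$\Pi(|j-y|)\,|f(y)|\le b(y)\qquad(j\notin Z,\ y\in I).\tag{4}$$
Indeed, (3), (4), and the Cauchy–Schwarz inequality then give
$$\|Pf\|_1\le\sqrt{|Z|}\,\|Pf\|_2+C\sum_{y\in I}b(y)\le C\sqrt R\,\|Pf\|_2.$$

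For windows, let $Z$ be the set of points within distance $4es$ of $I$. Then $|Z|\le Cr$, and $\Pi(|j-y|)\le e^{-s}$ in (4). Lemma 1 with $n=2r$ and $\mathcal D_2=\emptyset$ gives $|f(y)|\le e^sb(y)$, as required.

For packs, let $Z$ be the set of centers of closed balls, of any integer radius $t\ge0$, that contain more than $t/(200L)$ points of $I$. Select disjoint such balls greedily, by decreasing radius. Their triples cover $Z$, so
$$|Z|\le(1200L+1)|I|\le CR.$$

Now fix $j\notin Z$ and $y\in I$, and put $h=|j-y|$. Let $n$ be the number of points of $I$ within distance $2h$ of $j$. Then
$$1\le n\le\min\big(2r,\ h/(100L)\big).$$
Let $\mathcal D_1$ consist of the nonzero distances from these points to $y$, and let $\mathcal D_2$ consist of the remaining distances.

Every other point $y'\in I$ satisfies $|y'-y|\ge|y'-j|/2$. Moreover, the $p$-th closest point of $I$ to $j$ is at distance at least $200Lp$. Thus
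$$\sum_{h'\in\mathcal D_2}\frac1{h'}\le\sum_{p\le2r}\frac1{100Lp}\le\frac1{100},$$
and Lemma 1 gives $|f(y)|\le e^{9n}b(y)$. Finally, $9n\le s$, and $\varepsilon_ph\ge100/36>e$ for $p\le9n$. So $\Pi(h)\le e^{-9n}$, which proves (4). ∎

#### 3.1.2 Dispersion

The next estimate is averaged in time, because waves can refocus on a finite string.

**Lemma 3.** *Let $F$ be a pair of sequences on $\mathbb Z_{2N}$ with spectrum in $J$. For every integer $m\ge1$,*
$$\frac1m\sum_{t=1}^m\|T^tF\|_1\ge c\,\big(N^{-1}+m^{-1/2}\big)^{-1/2}\,\|F\|_2.$$

*Proof.* The symbol of $A$ is $2\cos\omega(\theta)$, where
$$\omega(\theta)=2\arcsin\big(\sqrt a\sin\tfrac\theta2\big),\qquad\omega''(\theta)=-\frac{\sqrt a\,(1-a)\sin\frac\theta2}{2\,(1-a\sin^2\frac\theta2)^{3/2}}.$$
On $J$, we have $\omega''\le-c$, and $\omega$ stays in a compact subset of $(0,\pi)$. The symbol of $T$ is therefore uniformly diagonalizable there, with eigenvalues $e^{\pm\mathrm i\omega}$. It follows that $\|T^tF\|_2\ge c\|F\|_2$. It also follows that each component of $T^tF$ is a sum of two functions of the form
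$$f_t(j)=(2N)^{-1/2}\sum_{\theta\in J\cap\frac\pi N\mathbb Z}\gamma_\theta\,e^{\mathrm i(j\theta\pm t\omega(\theta))},\qquad\|\gamma\|_2\le C\|F\|_2.$$

Put $\phi_\sigma(\theta)=\omega(\theta)+\omega(\sigma-\theta)$. The interval $J+J$ is shorter than $2\pi$, so Parseval's identity for $f_t^2$ gives
$$\|f_t\|_4^4=\frac1{2N}\sum_\sigma\Big|\sum_\theta\gamma_\theta\gamma_{\sigma-\theta}\,e^{\pm\mathrm it\phi_\sigma(\theta)}\Big|^2.$$
The function $\phi_\sigma$ takes values in $(0,2\pi)$ and satisfies $\phi_\sigma''\le-c$. On each of its at most two intervals of monotonicity, the preimage of an interval of length $1/m$ has length at most $Cm^{-1/2}$. So at most $\Lambda=C(1+Nm^{-1/2})$ frequencies are mapped into any arc of length $1/m$.

Bound the indicator of $1\le t\le m$ by $2(1-|t|/2m)_+$, and expand the square. The resulting Fejér kernel is at most $Cm(1+m\operatorname{dist}(\cdot,2\pi\mathbb Z))^{-2}$, so the quadratic form has row sums at most $Cm\Lambda$. Consequently,
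$$\frac1m\sum_{t=1}^m\|f_t\|_4^4\le\frac{C\Lambda}N\sum_{\sigma,\theta}|\gamma_\theta\gamma_{\sigma-\theta}|^2\le C\big(N^{-1}+m^{-1/2}\big)\|F\|_2^4.$$
The same bound holds for $T^tF$. Conclude with Hölder's inequality $\|\cdot\|_2^3\le\|\cdot\|_1\|\cdot\|_4^2$, for the measure that sums in space and averages in time. ∎

#### 3.1.3 Growth of Certificates

**Lemma 4.** *There is a constant $C_1$ with the following property. If $N\ge C_1R$, there are a number $\rho\in[1+c/R^2,\,3/2]$ and a nonzero seminorm of the form $\mathcal N(x)=\sum_\alpha|\langle\ell_\alpha,x\rangle|$, with finitely many terms, such that*
$$\mathcal N(Tx)\ge\rho\,\mathcal N(x)$$
*for every state $x$ supported on a member of $\mathcal F$.*

*Proof.* Put $m=\lceil C_1R^2\rceil$, and use the Lyapunov-type sum
$$\mathcal N(x)=\sum_{t=0}^{m-1}(m-t)\,\|PT^tx\|_1.$$
It is nonzero because $P$ fixes the mode $\sin((N-1)\pi j/N)$.

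Let $x$ be supported on a member of $\mathcal F$, and put $\Sigma=\sum_{t=1}^m\|PT^tx\|_1$. Apply Lemma 2 to both components of $x$, and Lemma 3 to $F=Px$. If $C_1$ is large enough, we get $\Sigma\ge2m\|Px\|_1$. Hence
$$\mathcal N(Tx)-\mathcal N(x)=\Sigma-m\|Px\|_1\ge\Sigma/2,$$
while
$$\mathcal N(x)\le m\|Px\|_1+(m-1)\Sigma\le m\Sigma.$$
We can take $\rho=1+1/(2m)$. ∎

**Theorem 1.** *Let $0<a<1$ and $N\ge C_1R$, where $R=r$ for $\mathcal F=\mathcal W_r$ and $R=r\log2r$ for $\mathcal F=\mathcal P_r$. Every certificate made of $\mathcal F$-local sets, and every certificate made of $\mathcal F$-zonotopes, satisfies*
$$|X_k|\ge\tfrac17\exp(ck/R^2)\qquad(k\ge2).$$

*Proof.* It suffices to show that $|X_k|\ge\rho^{k-2}/3$. We use only $Q/3\subset X_2$, which follows from (1), and $TX_k\subset X_{k+1}$.

*Local sets.* Let $\iota(u,v)=(u,-v)$. The transpose of $T$ is $T^*=\iota T\iota$. So the seminorm $\mathcal N^*=\mathcal N\circ\iota$ satisfies $\mathcal N^*(T^*\ell)\ge\rho\,\mathcal N^*(\ell)$ whenever $\ell$ is supported on a member of $\mathcal F$.

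Scale $\mathcal N^*$ so that its maximum on the coordinate vectors is $1$. It is the support function of the compact convex set
$$S=\{x:\ \langle\ell,x\rangle\le\mathcal N^*(\ell)\text{ for all }\ell\},$$
and $|S|=1$. Comparing support functions shows that $(\rho S)|_I\subset(TS)|_I$ for each $I\in\mathcal F$. In other words, $\rho S\subset H(TS)$. Since $S/3\subset X_2$ and $H(TX_k)\subset X_{k+1}$, induction gives $\rho^{k-2}S/3\subset X_k$.

*Zonotopes.* Put $\mathcal M(Y)=\frac12\sum_\alpha\operatorname{diam}\langle\ell_\alpha,Y\rangle$. This quantity is monotone under inclusion. On a zonotope, it is the sum of $\mathcal N(g)$ over the generators. Thus
$$\mathcal M(X_{k+1})\ge\mathcal M(TX_k)\ge\rho\,\mathcal M(X_k).$$
We obtain $|X_k|\,\mathcal M(Q)\ge\mathcal M(X_k)\ge\rho^{k-2}\mathcal M(Q)/3$, and $\mathcal M(Q)>0$. ∎

### 3.2 Upper Bound

#### 3.2.1 A One-Step Form of the Scheme

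Extend a vector $u$ to an odd $2N$-periodic sequence, and place it on the even integers: $\tilde u(2i)=u_i$ and $\tilde u(2i+1)=0$. The symbol of convolution by $(\kappa_n)$ is $\sum_n\kappa_ne^{-\mathrm in\xi}$.

Let $Df(j)=f(j+1)-f(j-1)$, and let $K$ have symbol $\sqrt{a(1-a\sin^2\xi)}$. Since $0<a<1$, the kernels of $K$ and $K^{-1}$ decay exponentially. They are supported on the even integers. The operators
$$U^{\pm1}=1+\tfrac a2D^2\pm KD$$
have symbols $e^{\pm\mathrm i\Omega(\xi)}$, where $\Omega(\xi)=2\arcsin(\sqrt a\sin\xi)$. Moreover, $(U+U^{-1})\tilde u=\widetilde{Au}$.

To a state $x=(u,v)$ we attach the sequence $z(x)=\tilde u-U^{-1}\tilde v$. Then
$$z\big(Tx+(\delta,0)\big)=Uz(x)+\tilde\delta.\tag{5}$$
The parts of $z=z(x)$ on the even and odd integers are
$$z_{\rm e}=\tilde u-\tilde v-\tfrac a2D^2\tilde v,\qquad z_{\rm o}=KD\tilde v.\tag{6}$$

#### 3.2.2 Wave Packets

Fix a smooth function $g\ge0$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}g(t+n)=1$. Let $w\ge2$ be an even integer, and put $G(t)=g(t/w)/w$. For every real $y$, the sum of $G(j-y)$ over even $j$ is $1/2$, and so is the sum over odd $j$. For a bounded sequence $f$, define
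$$Wf(y,\xi)=\sum_{j\in\mathbb Z}G(j-y)\,e^{-\mathrm ij\xi}f(j),\qquad\|f\|_*=\sup_{y,\xi\in\mathbb R}|Wf(y,\xi)|.$$

This norm is invariant under translation and under multiplication by $(-1)^j$. So $\|z_{\rm e}\|_*$ and $\|z_{\rm o}\|_*$ are at most $\|z\|_*$, and convolution by a fixed summable kernel is bounded uniformly in $w$. From (6), we get
$$\|D\tilde v\|_*+\|D\tilde u\|_*\le C\|z\|_*.\tag{7}$$

**Lemma 5.** *Every bounded sequence $f$ satisfies:*

1. $\|f\|_\infty\le Cw\|f\|_*$;
2. $|\partial_y^pWf(y,\xi)|\le Cw^{-p}\|f\|_*$ *for $p=1,2,3$;*
3. $|\sum_jh(j)f(j)|\le Cw\log(2w)\|f\|_*$, *if $h$ has total variation at most $2$ and is supported in an interval of length $2w$.*

*Proof.* Let $h$ be any sequence supported in an interval of length $2w$. In the identity $\sum_nwG(j-nw)=1$, only a bounded number of indices $n$ matter on this interval. Summing over these indices and using Fourier inversion, we get
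$$\Big|\sum_jh(j)e^{-\mathrm ij\xi}f(j)\Big|=\frac w{2\pi}\Big|\sum_n\int_{-\pi}^\pi\hat h(\eta)\,Wf(nw,\xi-\eta)\,d\eta\Big|\le Cw\|f\|_*\int_{-\pi}^\pi|\hat h|.$$
For the first claim, take a unit mass. For the second, take $h(j)=G^{(p)}(j-y)$; two summations by parts give $|\hat h(\eta)|\le Cw^{-p}(1+w|\eta|)^{-2}$. For the third, one summation by parts gives $|\hat h(\eta)|\le C\min(w,1/|\eta|)$. ∎

**Lemma 6.** *For all real $y$ and $\xi$,*
$$\big|W(Uf)(y,\xi)-e^{\mathrm i\Omega(\xi)}\,Wf(y+\Omega'(\xi),\xi)\big|\le Cw^{-2}\|f\|_*.$$
*For $\xi\in\{0,\pi\}$, the factor $w^{-2}$ can be replaced by $w^{-3}$.*

*Proof.* Let $(\kappa_n)$ be the kernel of $U$, and put $\tau=-\Omega'(\xi)$. We have
$$W(Uf)(y,\xi)=\sum_n\kappa_ne^{-\mathrm in\xi}\,Wf(y-n,\xi).$$
Expand $Wf(\cdot,\xi)$ around $y-\tau$. The moments of $n-\tau$ are read from
$$\sum_n\kappa_ne^{-\mathrm in\xi}e^{-\mathrm i(n-\tau)\eta}=e^{\mathrm i\Omega(\xi+\eta)+\mathrm i\tau\eta}.$$
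The moment of order zero is $e^{\mathrm i\Omega(\xi)}$, and the first moment vanishes. The second moment vanishes too when $\Omega''(\xi)=0$, as it does at $0$ and $\pi$. Lemma 5(2) and the decay of $\kappa_n$ bound the Taylor remainder. ∎

The functional $x\mapsto Wz(x)(y,\xi)$ is not supported on a window, because the kernel of $K$ is infinite. The defect is small.

**Lemma 7.** *There is a constant $w_0\ge2$ with the following property. If $w\ge w_0$ and $2w+1\le r$, then for each real $y$ there is a window $I_y\in\mathcal W_r$ such that $x|_{I_y}=0$ implies*
$$W\tilde u(y,0)=0\qquad\text{and}\qquad\sup_\xi|Wz(x)(y,\xi)|\le w^{-3}\|z(x)\|_*.$$

*Proof.* The interval $[y-2w,y+2w]$ contains at most $2w+1$ even integers. By periodicity and reflection, they correspond to consecutive grid points. Let $I_y$ consist of the interior ones.

If $x|_{I_y}=0$, then $\tilde u$ and $\tilde v$ vanish on this interval. For $|j-y|\le w$, formula (6) gives $z_{\rm e}(j)=0$. Together with (7) and Lemma 5(1), it also gives
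$$|z_{\rm o}(j)|\le Ce^{-cw}\|D\tilde v\|_\infty\le Cwe^{-cw}\|z\|_*.$$
Choose $w_0$ so that $Cwe^{-cw}\le w^{-3}$ for $w\ge w_0$. ∎

#### 3.2.3 Bound on the Least Certificate

**Theorem 2.** *Let $0<a<1$. For all $N\ge2$, $r\ge1$, and $k\ge1$,*
$$B(\mathcal P_r,k)\le B(\mathcal W_r,k)\le\frac{k(k+1)}2+C\,k^{3/2}\log(2k)\,\exp(Ck/r^2).$$

*Proof.* The first inequality holds because $\mathcal W_r\subset\mathcal P_r$. Let $w$ be the largest even integer such that $2w+1\le r$ and $w\le\sqrt k$. If $w<w_0$, then $r$ or $k$ is bounded by a constant, and the claim follows from $|X_{l+1}|\le3|X_l|+1$. So assume $w\ge w_0$.

Consider the certificate (2) for windows. Taking suprema over $x=(u,v)\in X_l$ and $y\in\mathbb R$, define the finite quantities
$$\beta_l=\sup\|z(x)\|_*,\qquad\alpha_l=\sup\max_{\xi\in\{0,\pi\}}|Wz(x)(y,\xi)|,\qquad\mu_l=\sup|2W\tilde u(y,0)|.$$
They vanish for $l=0$. Let $\beta',\alpha',\mu'$ be the same suprema over $Y=TX_l+E$.

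*The time step.* By (5) and Lemma 6, and since $|W\tilde\delta|\le1/2$,
$$\beta'\le(1+Cw^{-2})\beta_l+\tfrac12,\qquad\alpha'\le\alpha_l+\tfrac12+Cw^{-3}\beta_l.$$
If $(u,v)\in Y$, then $v$ is the first component of a state of $X_l$. By (6),
$$2W\tilde u(y,0)=2W\tilde v(y,0)+Wz(y,0)+Wz(y,\pi)+a\,W(D^2\tilde v)(y,0).$$
We have $W(Df)(y,0)=Wf(y+1,0)-Wf(y-1,0)$. So Lemma 5(2) and (7) bound the last term by $C\beta'/w$. Hence
$$\mu'\le\mu_l+2\alpha'+C\beta'/w.$$

*The hull.* Let $x\in X_{l+1}$ and $y\in\mathbb R$. Some $x'\in Y\subset X_{l+1}$ agrees with $x$ on $I_y$. Applying Lemma 7 to $x-x'$ yields
$$\beta_{l+1}\le\beta'+2w^{-3}\beta_{l+1},\qquad\alpha_{l+1}\le\alpha'+2w^{-3}\beta_{l+1},\qquad\mu_{l+1}=\mu'.$$

*Summation.* We obtain $\beta_{l+1}\le(1+Cw^{-2})\beta_l+1$. Thus $\beta_l\le\bar\beta:=k\,e^{Ck/w^2}$ for $l\le k$. Since $\alpha'\le\alpha_{l+1}$ and $\beta'\le\beta_{l+1}$, it follows that, for $l\le k$,
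$$\alpha_l\le\frac l2+Ckw^{-3}\bar\beta,\qquad\mu_l\le\frac{l(l+1)}2+C\big(k^2w^{-3}+kw^{-1}\big)\bar\beta.$$

*From averages to values.* For an even integer $y$, telescoping gives
$$2W\tilde u(y,0)-\tilde u(y)=\sum_nh(n)\,D\tilde u(n).$$
Here $h(n)=\sum_{j>n}2G(j-y)$ for $n>y$, and $h(n)=-\sum_{j<n}2G(j-y)$ for $n\le y$, both sums being over even $j$. The sequence $h$ satisfies the assumptions of Lemma 5(3). By (7), every $(u,v)\in X_l$ with $l\le k$ therefore satisfies
$$\|u\|_\infty\le\frac{k(k+1)}2+C\big(k^2w^{-3}+kw^{-1}+w\log2w\big)\,k\,e^{Ck/w^2}.$$
The same bound holds for $v$, whose coordinates range over those of $u$ at the previous step.

Finally, put $\zeta=k/w^2$, so that $1\le\zeta\le C(1+k/r^2)$. The sum in parentheses is at most $C\sqrt k\,\log(2k)\,\zeta^{3/2}$. The power of $\zeta$ is absorbed by the exponential. ∎

This proof recovers the leading term of [2], with the same constant, without using the positivity of the discrete fundamental solution.

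### 3.3 Critical Width

For $N\ge C_1r$ and $k\ge2$, the two theorems give
$$\tfrac17\,e^{ck/r^2}\le B(\mathcal W_r,k)\le Ck^2\,e^{Ck/r^2}.$$

**Corollary.** *Let $0<a<1$, $p\ge1$, $k\ge2$, and $N\ge C_1\sqrt k$. There is $c_p>0$, depending only on $a$ and $p$, such that:*

1. *if $r\ge C\sqrt{k/\log k}$, then $B(\mathcal W_r,k)\le k^2/2+O(k^{7/4}\log k)$;*
2. *if $B(\mathcal W_r,k)\le k^p$, then $r\ge c_p\sqrt{k/\log k}$;*
3. *if $B(\mathcal P_r,k)\le k^p$, then $r\ge c_p\sqrt k/(\log k)^{3/2}$.*

*Proof.* For the first claim, choose the constant so that the exponential in Theorem 2 is at most $k^{1/4}$. For the other two, either $R>\sqrt k$, or Theorem 1 applies and gives $ck/R^2\le p\log k+\log7$. In both cases $R\ge c_p\sqrt{k/\log k}$. ∎

When the grid is refined with the final time and the Courant number fixed, $N$ is proportional to $k$. The assumption on $N$ then holds for all large $k$.

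## 4 Higher Dimensions

In dimension one, long waves travel almost without changing shape. In higher dimension, a pulse of width $r$ already spreads after about $r$ steps, and this removes the square-root saving.

Let $d\ge2$ and $0<a<1/d$. On the unbounded grid $\mathbb Z^d$, take
$$(Au)(j)=2u(j)+a\sum_{|j'-j|=1}\big(u(j')-u(j)\big).$$
Define $T$, $E$, and certificates as before, with the cubes of side $r$ as windows. Inclusion (1) still holds. The inverse $T^{-1}(u,v)=(v,Av-u)$ also has a finite stencil.

We describe states by the scaled coordinates $(u,\,r(u-v))$, and write $e_1,e_2$ for the corresponding basis of $\mathbb R^2$. The bound $|X_k|$ keeps its original meaning. With $g$ as in Section 3.2.2, let
$$\chi(j)=\prod_{i=1}^dr^{-1}g(j_i/r).$$
This is a probability distribution supported in $[-r,r]^d$.

**Lemma 8.** *For integers $r\le m\le r^2$ and $e\in\{e_1,e_2\}$, both scaled coordinates of $T^{-m}(\chi e)$ are bounded by $Cr^{-d}(r/m)^{1/2}$.*

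*Proof.* Define $\omega\in[0,\pi)$ by $\sin^2(\omega/2)=a\sum_i\sin^2(\theta_i/2)$. In the scaled coordinates, the symbol of $T^t$, for $t\in\mathbb Z$, is
$$\begin{pmatrix}\dfrac{\cos(t+\frac12)\omega}{\cos(\omega/2)}&\dfrac{\sin t\omega}{r\sin\omega}\\[3mm]-2r\tan(\omega/2)\sin t\omega&\dfrac{\cos(t-\frac12)\omega}{\cos(\omega/2)}\end{pmatrix}.$$
Summation by parts gives $|\hat\chi|+r^{-1}|\nabla\hat\chi|\le C_p(1+r|\theta|)^{-p}$ on $[-\pi,\pi]^d$, for every $p$. In the inverse Fourier integral, the frequencies outside a fixed neighborhood of $0$ thus contribute $O(r^{-d-1})$. This is acceptable because $m\le r^2$.

Split the neighborhood smoothly into dyadic shells $\theta=\lambda\eta$, with $\frac12\le|\eta|\le2$. As $\lambda\to0$, the function $\omega(\lambda\eta)/\lambda$ converges to $\sqrt a\,|\eta|$ in $C^2$ on compact sets away from $0$. The Laplacian of the limit is $\sqrt a\,(d-1)/|\eta|>0$. If the neighborhood is small enough, we can therefore cover the shell by finitely many fixed boxes, on each of which some derivative $\partial_{\eta_i}^2(\omega(\lambda\eta)/\lambda)$ is at least $c$. Take a partition of unity subordinate to these boxes.

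Van der Corput's lemma [20, Chapter VIII, §1.2] states that
$$\Big|\int e^{\mathrm i\phi}f\Big|\le C\Lambda^{-1/2}\big(\|f\|_\infty+\|f'\|_1\big)$$
on an interval where the real phase satisfies $|\phi''|\ge\Lambda$. Our phases are $\pm m\omega(\lambda\eta)+\lambda j\cdot\eta$, so it applies in the variable $\eta_i$ with $\Lambda=cm\lambda$. Our amplitudes have $C^1$ norm at most $C_p(r\lambda)^{-1}(1+r\lambda)^{-p}$. Hence a shell contributes at most
$$C_p\,\lambda^d(m\lambda)^{-1/2}(r\lambda)^{-1}(1+r\lambda)^{-p}=C_p\,r^{-d}\Big(\frac rm\Big)^{1/2}\frac{(r\lambda)^{d-3/2}}{(1+r\lambda)^p}.$$
With $p=d$, the last fraction has a bounded sum over dyadic $\lambda$. ∎

**Theorem 3.** *Let $d\ge2$ and $0<a<1/d$. Every certificate on $\mathbb Z^d$ that is local for the cubes of side $r$ satisfies, for $k\ge2$,*
$$|X_k|\ge c\,k^{-d}\exp\Big(c\,\min\big(k/r,\sqrt k\big)^{1/(2d+1)}\Big).$$

*Proof.* It suffices to treat the least certificate (2). Its sets are convex, symmetric, and translation invariant. They increase with $k$ and decrease with $r$. So we may assume $r\ge\sqrt k$.

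Choose a large integer $C_2$, then a small constant $c_2>0$, and put
$$n=\big\lfloor c_2(k/r)^{1/(2d+1)}\big\rfloor,\qquad m=C_2n^{2d}r.$$
Then $2+nm\le k$. If $n\ge1$, we also have $r\le m\le r^2$. Let $\chi_q$ be the $q$-th convolution power of $\chi$, with $\chi_0$ the unit mass. We claim that
$$\tfrac13\,2^q\,\chi_q\,e\in X_{2+qm}\qquad(0\le q\le n,\ \ e\in\{e_1,e_2\}).$$

For $q=0$, this follows from (1). Suppose it holds for some $q<n$, and put $f=T^{-m}(\chi e)$. On a given cube of side $r$, the state $\chi_q*f$ agrees with $\chi_q*f'$, where $f'$ is the restriction of $f$ to a cube of side $(2q+1)r$. By Lemma 8 and the choice of $C_2$, in the scaled coordinates,
$$\|f'\|_1\le C(2q+1)^d(r/m)^{1/2}\le\tfrac12.$$
Convexity, symmetry, and translation invariance give $\frac132^{q+1}\chi_q*f'\in X_{2+qm}$. The cube was arbitrary and this set is local, so it also contains $\frac132^{q+1}\chi_q*f$. Applying $T^m$ proves the claim for $q+1$.

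Finally, $\chi_n$ has mass one and is supported on at most $(2nr+1)^d\le(3k)^d$ points. Hence $|X_k|\ge\frac132^n(3k)^{-d}$. ∎

For fixed $p$ and large $k$, a bound $k^p$ thus requires $r\ge c_p\,k/(\log k)^{2d+1}$.

Conversely, take $r=2k+1$. By induction on $l\le k$, the least certificate at step $l$ has the same projections as the exact reachable set on cubes of side $2(k-l)+1$. So it proves the exact bound at step $k$. That bound is $O(k^{2+d/2})$, because the fundamental solution at time $t$ has $\ell^2$ norm at most $t+1$ and at most $(2t+1)^d$ nonzero values. The critical side is therefore $k^{1-o(1)}$.

## 5 Conclusion

Below Courant number one and on long grids, no invariant made of constraints of bounded size on the last two time levels proves a polynomial round-off bound for the three-point scheme. Sparse affine forms fail as well. For windows of width $r$, the best growth rate per step is of order $r^{-2}$, and a width of order $\sqrt{k/\log k}$ recovers the bound of [2] asymptotically. In higher dimension, cubic windows must be nearly as wide as the domain of dependence.

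These results concern what can be proved when local errors are treated as arbitrary bounded numbers. They are not lower bounds on the errors of an IEEE-754 execution. The constants depend on the Courant number and have not been optimized. Theorem 2 shows that an accurate local invariant exists, without bounding the cost of computing it.

Some gaps remain. For arbitrary packs, we only place the growth rate between $c\,(r\log2r)^{-2}$ and $Cr^{-2}$. For sparse zonotopes, we prove only the lower bound. In higher dimension, the critical side is known only up to a power of $\log k$.
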